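# Signal Temporal Logic Is Expressively Complete on Bounded Continuous Traces, up to the Skorokhod Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transference theorem of Deshmukh, Majumdar and Prabhu says that a temporal formula survives a small Skorokhod perturbation once its constants are relaxed. We prove a converse at the level of specifications. We consider continuous traces with values in a fixed bounded box, of arbitrary finite duration, and with no bound on how fast they vary. Specifications are first-order sentences with rational bounds on time differences and arbitrary predicates relating values at different times. For every such sentence and every $\delta>0$, we obtain a future-time formula of Signal Temporal Logic (STL), using only coordinate thresholds and non-punctual intervals. It agrees with the sentence, with a uniform positive margin, on every trace whose Skorokhod $\delta$-ball receives a single verdict. The formula is computable when the predicates are semialgebraic over $\mathbb Q$. It follows that a bounded quantity can be uniformly approximated from STL margins exactly when it is uniformly Skorokhod-continuous and first-order sentences separate its levels.

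## 1 Introduction

Conformance testing measures the distance between the behaviours of a model and those of its implementation. This distance matters because a requirement that the model meets with room to spare should also be met by the implementation. Deshmukh, Majumdar and Prabhu [6] made this precise for the Skorokhod metric, which tolerates errors in both values and timing. By their *transference theorem*, if a trace satisfies a formula of the timed logic TLTL, then every nearby trace satisfies a relaxed formula in which only the constants have moved.

This leaves open how much of Skorokhod robustness temporal formulae account for. A requirement may survive perturbation for reasons that its syntax does not show. It may also use exact delays, freeze quantifiers, or comparisons of values at different times. These are absent from STL [17], the usual input language of monitoring and falsification tools. One would like two guarantees:

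- *Expressiveness.* The requirement can be written in STL.
- *Margin.* The formula can be chosen so that robust satisfaction of the requirement appears as slack in the formula's constants.

There are obstacles to exact versions of both. Over propositional signals, exact delays make a decidable logic undecidable [1], and freeze quantifiers add expressive power to future-time metric logic [3]. The order-theoretic analogue of the second guarantee says that every monotone first-order property has a positive definition. It fails already on finite words [15].

We show that both guarantees hold once an arbitrarily small Skorokhod tolerance is allowed. Throughout, traces are continuous, have finite duration and take values in a fixed box. Timing constraints are rational bounds on differences.

**Expressive Completeness.** For every first-order sentence $\varphi$ and every $\delta>0$, one non-punctual, future-time STL formula decides $\varphi$, with a fixed positive margin, on all traces that satisfy or violate $\varphi$ $\delta$-robustly (Theorem 1). The same formula works for all durations and all rates of variation. This uniformity is the difficulty, since the space of traces is not totally bounded.

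**Completeness of Transference.** We characterize the pairs of properties between which an STL formula and its relaxation can be inserted (Corollary 1). In particular, freeze quantifiers with difference constraints can be removed from TLTL formulae over threshold predicates, at the price of an arbitrarily small relaxation.

**Quantitative Specifications.** We characterize the bounded quantities that can be approximated from STL margins, by uniform Skorokhod continuity and first-order separability of levels (Theorem 2).

**Related Work.** Kamp [14] proved that temporal logic captures the first-order logic of order. Hunter, Ouaknine and Worrell [13] extended this to rational time constraints over propositional signals. Their translation is exact, but it uses past operators and punctual intervals, and it provides no margin. Kuperberg and Moreau [16] translate positive first-order formulae on words into positive temporal ones. Their hypothesis is syntactic, whereas ours is semantic, and Kuperberg's counterexample [15] concerns this gap.

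Gazda and Mousavi [9] characterize hybrid conformance by relaxed formulae. Such a result determines which *systems* are close, while ours determines which *specifications* are expressible. Theorem 2 is modelled on the quantitative van Benthem theorem for fuzzy modal logic [20]. The distinction between true robustness and its syntactic estimate is due to Fainekos and Pappas [7]. Our first-order logic contains STL\* [4] with rational time bounds, and the difference-constraint part of signal first-order logic [2,5]. Borrowed proof ideas are credited in Section 3.3.

## 2 Preliminaries

**Traces.** After scaling, values lie in $K=[0,1]^n$ with the maximum norm. A *piece* is a continuous map $u:[0,T]\to K$ with $T\ge0$, and $|u|=T$ is its duration. A *trace* is a piece of positive duration. It is *polygonal* if it is piecewise affine. The concatenation $uv$ is defined when $u$ ends at the value at which $v$ starts.

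**Retimings.** The Skorokhod distance between two traces is
$$d_S(\pi,\pi')=\inf_r\ \sup_t\ \max\big(|r(t)-t|,\ \|\pi(t)-\pi'(r(t))\|\big),$$
where $r$ ranges over the increasing bijections between their domains. For a set $A$ of traces, $N_\delta(A)$ is the set of traces within distance $\delta$ of some member of $A$.

A *coupling* of pieces $u,u'$ is a pair $r,r'$ of continuous nondecreasing surjections from $[0,1]$ onto their domains. Its *cost* is
$$\sup_s\ \max\big(|r(s)-r'(s)|,\ \|u(r(s))-u'(r'(s))\|\big).$$
For traces, $d_S$ is the infimum of these costs. Indeed, $r(s)$ can be replaced by the strictly increasing map $(1-\varepsilon)r(s)+\varepsilon s|u|$, and likewise $r'$.

## 3 Completeness of Logical Transference

### 3.1 The Logics FO and STL

**Definition 1 (FO).** Time variables $s,t,\dots$ range over the domain of a trace $\pi$. Value variables $y_1,y_2,\dots$ range over $\mathbb R$. The atoms are
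$$s\le t+c\quad(c\in\mathbb Q)\qquad\text{and}\qquad Q\big(\pi(t_1),\dots,\pi(t_k),y_1,\dots,y_l\big),$$
where the *value predicate* $Q$ is any subset of $K^k\times\mathbb R^l$. Formulae are built with Boolean connectives and quantifiers of both sorts. A trace satisfies (or violates) a sentence *$\delta$-robustly* if every trace within distance $\delta$ of it does so.

**Example 1.** The sentence
$$\forall s\,\forall t\ \big(t=s+1\ \to\ |\pi_2(t)-\pi_1(s)|\le0.1\big)$$
says that the second coordinate follows the first with a delay of exactly one time unit. FO also contains every closed TLTL formula of [6] whose timing predicates are rational difference bounds. Nonlinear timing predicates, which [6] also allows, are not covered.

**Definition 2 (STL).** The formulae are
$$\psi::=\mathsf{true}\mid\mathsf{false}\mid\mathsf{sig}_i\sim c\mid\psi\wedge\psi\mid\psi\vee\psi\mid\psi\,\mathsf U_I\,\psi\mid\psi\,\mathsf R_I\,\psi .$$
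Here $\sim\ \in\{<,\le,\ge,>\}$, $c\in\mathbb Q$, and $I=[a,b]$ with $a\in\mathbb Q\cup\{-\infty\}$ and $b\in\mathbb Q\cup\{\infty\}$.

- The atom $\mathsf{sig}_i\sim c$ holds at $t$ if $\pi_i(t)\sim c$.
- The formula $\psi_1\mathsf U_I\psi_2$ holds at $t$ if there is $t'\in[t,|\pi|]$ with $t'-t\in I$ such that $\psi_2$ holds at $t'$ and $\psi_1$ holds throughout $[t,t']$.
- The operator $\mathsf R_I$ is the dual of $\mathsf U_I$, so negation is definable.

We write $\pi\models\psi$ if $\psi$ holds at time $0$. We write $\Box_I\psi$ for $\mathsf{false}\,\mathsf R_I\,\psi$, and omit $I=[-\infty,\infty]$. A formula is *non-punctual* if none of its sets $I\cap[0,\infty)$ is a singleton.

Every STL formula is expressible in FO.

**Definition 3 (Relaxation and margin).** For real $\eta$, the formula $\psi^\eta$ is obtained from $\psi$ as follows.

- Lower thresholds decrease by $\eta$, and upper thresholds increase by $\eta$.
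- $\mathsf U_{[a,b]}$ becomes $\mathsf U_{[a-2\eta,\,b+2\eta]}$.
- $\mathsf R_{[a,b]}$ becomes $\mathsf R_{[a+2\eta,\,b-2\eta]}$.

The *margin* of $\psi$ on $\pi$ is $\mu_\psi(\pi)=\sup\{\eta:\pi\models\psi^{-\eta}\}\in[-\infty,\infty]$.

For $\eta\ge0$ this is the relaxation of [6], taken over unrestricted domains, and $\psi$ implies $\psi^\eta$. Relaxations compose additively, and $(\neg\psi)^\eta=\neg(\psi^{-\eta})$. Hence $\mu_{\neg\psi}=-\mu_\psi$ and $\mu_{\psi^\eta}=\mu_\psi+\eta$. Conjunction and disjunction act on margins as minimum and maximum.

The next lemma is the transference theorem of [6], in the form that we need.

**Lemma 1 (Transference).**

1. If a coupling of $u,u'$ has cost at most $\eta$ and $\psi$ holds in $u$ at $r(s)$, then $\psi^\eta$ holds in $u'$ at $r'(s)$.
2. If $\psi$ holds in a trace at times $t_k\to t$, then $\psi^\varepsilon$ holds at $t$ for every $\varepsilon>0$.

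### 3.2 Completeness of STL for Robust Properties

**Theorem 1 (Expressive completeness up to $d_S$).** For every FO sentence $\varphi$ and every $\delta>0$, there are a non-punctual STL formula $\psi$ and a rational $\eta>0$ such that, for every trace $\pi$:

1. if $\pi\models\psi^\eta$, then some polygonal trace within distance $\delta$ of $\pi$ satisfies $\varphi$;
2. if $\pi\models(\neg\psi)^\eta$, then some polygonal trace within distance $\delta$ of $\pi$ violates $\varphi$.

In particular, $\mu_\psi(\pi)\ge\eta$ if $\pi$ satisfies $\varphi$ $\delta$-robustly, and $\mu_\psi(\pi)\le-\eta$ if $\pi$ violates $\varphi$ $\delta$-robustly.

If $\delta$ is rational and the value predicates are semialgebraic over $\mathbb Q$, then $\psi$ and $\eta$ can be computed.

The margin $\eta$ depends on both $\varphi$ and $\delta$. It covers values and time together, so the same bounds hold for the usual spatial robustness value of $\psi$.

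**Corollary 1 (Completeness of transference).** For sets $A,B$ of traces, the following are equivalent.

1. There are an STL formula $\chi$ and $\eta>0$ such that every trace in $A$ satisfies $\chi$, and every trace satisfying $\chi^\eta$ lies in $B$.
2. There are an FO-definable set $C$ and $\delta>0$ with $N_\delta(A)\subseteq C$ and $N_\delta(C)\subseteq B$.

**Example 2 (Removing freeze quantifiers).** Let $\varphi$ be a closed TLTL formula in negation normal form, with threshold predicates and rational difference bounds. For rational $\delta>0$, let $\varphi^\delta$ be its relaxation, with thresholds moved by $\delta$ and time bounds by $2\delta$. By the transference theorem of [6], the sets defined by $\varphi$, $\varphi^{\delta/2}$ and $\varphi^\delta$ can serve as $A$, $C$ and $B$. So some STL formula $\chi$ and some $\eta>0$ satisfy
$$\varphi\ \Rightarrow\ \chi\ \Rightarrow\ \chi^\eta\ \Rightarrow\ \varphi^\delta .$$

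**Theorem 2 (Quantitative completeness).** A bounded real function $F$ on traces is a uniform limit of functions $f(\mu_{\psi_1},\dots,\mu_{\psi_k})$, with $\psi_i$ in STL and $f:[-\infty,\infty]^k\to\mathbb R$ continuous, if and only if both of the following hold.

1. $F$ is uniformly continuous for $d_S$.
2. For all $a<b$, some FO sentence is true wherever $F\ge b$ and false wherever $F\le a$.

**Example 3 (The form of the tolerance).** The pointwise metric cannot replace $d_S$ in Theorem 1. Take two steep ramps from $0$ to $1$, one just before time $1$ and one just after. They give opposite, pointwise-robust verdicts on "$\pi(1)\ge\frac12$". Yet they can be arbitrarily close in $d_S$, so by Lemma 1 no fixed margin separates all such pairs.

The tolerance is also needed on both sides. There is a sentence $\varphi$ such that, whenever $\varphi$ implies an STL formula $\chi$ and $\eta>0$, the formula $\chi^\eta$ has a model that is not within $0.1$ of any model of $\varphi$. The details are in Appendix D.

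### 3.3 Structure of the Proof

The proof has three parts.

- **Coding (Appendix A).** We compress the activity of a trace into short bursts whose spacing does not resonate with the constants of $\varphi$. On such traces, $\varphi$ becomes a first-order property of a finite word. This step uses a Feferman–Vaught argument [8].
- **Selection (Appendix B).** Each trace has many codes, and a rounding rule for choosing one is discontinuous. We show that traces close in an approximate Ehrenfeucht–Fraïssé game nevertheless have codes with a common verdict. This is the central step. Its use of compact type spaces and finite monoids is in the spirit of [10,11].
- **Separation (Appendix C).** We show that STL margins detect distance in this game. The induction on interval descriptions adapts an idea from Rabinovich's proof of Kamp's theorem [19].

Appendix D combines the three parts. Computability uses digitization, as in [12].

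## 4 Conclusion

On bounded continuous traces, relaxed STL formulae capture first-order specifications with rational difference bounds, up to any Skorokhod tolerance. Exact delays, past operators and value freezing therefore add nothing that remains visible at every positive tolerance. The proof uses compactness and gives no explicit bound on the size of $\psi$ or on $1/\eta$. Such bounds remain open, as do extensions to jumps, infinite traces and nonlinear timing predicates.

## Appendix

We use the following standard facts [18]. Elements $x,y$ of a finite monoid $M$ are $\mathcal R$-, $\mathcal L$- or $\mathcal J$-equivalent if $xM=yM$, $Mx=My$ or $MxM=MyM$, respectively.

- **(M1)** If $xy\,\mathcal J\,x$, then $xy\,\mathcal R\,x$. If $xy\,\mathcal J\,y$, then $xy\,\mathcal L\,y$.
- **(M2)** If $M$ is *aperiodic*, meaning that $x^k=x^{k+1}$ for all $x$ and all large $k$, then elements that are both $\mathcal R$- and $\mathcal L$-equivalent are equal.
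- **(M3)** A language of finite words definable in first-order logic with order is recognized by a finite aperiodic monoid.

### A. Transference and Coding by Words

**Proof of Lemma 1.** Part 1 is an induction on $\psi$. Atoms and Boolean connectives are immediate.

For $\mathsf U_I$, write the witness as $r(s_1)$ with $s_1\ge s$, and use $r'(s_1)$ in $u'$. The delay changes by at most $2\eta$, and every intermediate time in $u'$ is $r'(s_2)$ for some $s_2\in[s,s_1]$. The case of $\mathsf R_I$ is dual.

For part 2, couple the suffixes starting at $t_k$ and at $t$ linearly. The cost tends to $0$. ∎

Fix a sentence $\varphi$ of quantifier depth $m$ and a rational $\delta>0$. Let $Z_0$ consist of $0$, the time constants of $\varphi$ and their negatives. Put $Z_{k+1}=Z_k+Z_k$ and $z^*=\max Z_{m+1}$. Choose the following data.

- A rational $g\in(0,\delta/2]$ such that no nonzero integer multiple of $g$ lies in $Z_{m+1}$. For instance, take $g=p/2^k$, where the odd prime $p$ divides no numerator of a nonzero element of $Z_{m+1}$.
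- A rational $h>0$ with $Z_0\cup\{g\}\subseteq h\mathbb Z$. Put $\gamma=gh/(3(h+z^*))$, so that $\gamma\le g/3$.
- A finite set $G\subseteq K\cap\mathbb Q^n$ such that every point of $K$ is within $\delta/4$ of $G$.

A *block word* is a word $W=w_1\#\cdots w_N\#$ with $N\ge1$ and $w_j\in G^+$. Write $w_1\cdots w_N=v_1\cdots v_r$ with $v_i\in G$, and put $v_0=v_1$. A *realization* of $W$ is a polygonal trace on $[0,t_N]$ determined by:

- *markers* $0=t_0<\dots<t_N$ with $|t_j-t_{j-1}-g|\le\gamma$;
- disjoint nondegenerate closed intervals $J_1<\dots<J_r$, the *ramps*, with $J_i\subset(t_{j-1},t_{j-1}+h/2)$ when $v_i$ belongs to $w_j$.

The trace moves affinely from $v_{i-1}$ to $v_i$ on $J_i$. It is constant on each remaining interval.

A word $v_1\cdots v_r\in G^+$ is a *sketch* of a piece $u$ if $u=u_1\cdots u_r$, where each $u_i$ stays within $\delta$ of $v_i$. Every piece has a sketch, by uniform continuity.

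A block word $W$ is a *code* of $u$ if $u=u_1\cdots u_N$, where $w_j$ is a sketch of the *cell* $u_j$, and
$$|u_j|\le g+\gamma/2\quad(j\le N),\qquad |u_j|\ge g-\gamma/2\quad(j<N).$$
The code is *full* if the lower bound also holds for $j=N$.

**Lemma 2.** Let $W$ be a code of a trace $\pi$. Put the markers $t_0,\dots,t_{N-1}$ at the starts of the cells, and let $t_N=t_{N-1}+g$. Every realization of $W$ with these markers is within distance $\delta$ of $\pi$.

*Proof.* Couple the two traces cell by cell. While $\pi$ traverses the part assigned to $v_i$, the realization stays at the value $v_i$. While the realization moves on to $v_{i+1}$, the trace $\pi$ waits at the junction of the two parts. Its value there is within $\delta$ of both letters, and hence of every point between them. Coupled times lie in corresponding cells, so they differ by at most $g+\gamma\le\delta$. ∎

**Lemma 3 (Local shifts).** Let $\pi,\pi'$ be traces. Let $A$ be a finite union of closed intervals and points in the domain of $\pi$, containing both ends, such that $\pi$ is constant on each component of the rest of its domain. Let $\rho$ be an increasing homeomorphism of $\mathbb R$ that maps the domain of $\pi$ onto that of $\pi'$, with $\pi'\circ\rho=\pi$ and
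$$\rho(a+z)=\rho(a)+z\qquad(a\in A,\ z\in Z_k).$$
Then every formula of depth at most $k$ with time constants in $Z_0$ has the same truth value in $\pi$ at a tuple $\bar a$ from $A$ as in $\pi'$ at $\rho(\bar a)$. Value variables receive the same values on both sides.

*Proof.* We use induction on $k$. Atoms, Boolean connectives and value quantifiers are immediate.

For a time quantifier, assume the hypothesis for $k+1$, and let $b$ be a time in the domain of $\pi$. Put $A'=A\cup\{b\}$, and define $\rho'(a+z)=\rho(a)+z$ for $a\in A'$ and $z\in Z_k$. For $a\in A$ and $z,z'\in Z_k$,
$$b+z\le a+z'\iff\rho(b)\le\rho(a+z'-z)\iff\rho(b)+z\le\rho(a)+z',$$
and the same holds with $\ge$. So $\rho'$ is well defined and strictly increasing on $A'+Z_k$. Extend it affinely to a homeomorphism of $\mathbb R$.

Since $\rho'$ agrees with $\rho$ on $A'$, we still have $\pi'\circ\rho'=\pi$. By induction, $b$ is a witness in $\pi$ exactly when $\rho(b)$ is one in $\pi'$. As $\rho$ is onto, this settles the quantifier. ∎

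**Proposition 1.** All realizations of a block word agree on $\varphi$. The language $L$ of block words whose realizations satisfy $\varphi$ is first-order definable. A defining sentence is computable if the value predicates are semialgebraic over $\mathbb Q$.

*Proof.* The numbers $jg+z$, for $0\le j\le N$ and $z\in Z_m$, are distinct multiples of $h$. Suppose that $\Delta=(j'g+z')-(jg+z)\ge h$. Then $|j'-j|\,g\le\Delta+z^*\le\Delta(h+z^*)/h$. So, for any markers,
$$(t_{j'}+z')-(t_j+z)\ \ge\ \Delta-|j'-j|\gamma\ \ge\ 2\Delta/3\ >\ h/2 .$$
Thus the intervals $[t_j,t_j+h/2]+z$ are disjoint, and their order does not depend on the markers.

Given two realizations, map each $[t_j,t_j+h/2]$ increasingly onto its counterpart, sending ramps affinely to ramps. Copy these maps to the translates by $Z_m$, and interpolate. Lemma 3 applies with $A=\{t_N\}\cup\bigcup_{j<N}[t_j,t_j+h/2]$. This proves the first claim.

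For the second claim we choose a *standard realization* $\pi_W$, with markers $t_j=jg$. Divide time into *ticks* of length $h$. If $W$ has length $l$, divide each tick into $6l$ equal half-open slots, indexed lexicographically by
$$(b,p,e)\in\{0,1\}\times\{1,\dots,l\}\times\{0,1,2\}.$$
The letter of $G$ at position $p$ of $W$ gets as its ramp the closure of slot $(0,p,1)$ in the first tick of its cell.

A time is now named by three kinds of data:

- two positions of $W$, namely the $\#$ that ends its cell and the slot index $p$;
- boundedly many discrete choices, namely the tick within the cell, $b$ and $e$;
- its relative position $\lambda\in[0,1)$ in the slot.

The final time gets one extra name, as the start of an additional tick in the last cell.

Times are ordered lexicographically by tick, slot and $\lambda$. Adding a time constant moves a fixed number of ticks and preserves the slot and $\lambda$. The value at a time is $(1-\lambda)v+\lambda v'$, where $v,v'\in G$ are determined by first-order conditions on the positions.

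Hence, after a case distinction on the bounded data, each atom is a finite disjunction of conditions $\alpha\wedge\beta$. Here $\alpha$ is a first-order formula about positions of $W$, and $\beta$ is a condition on the $\lambda$'s and the value variables that does not depend on $W$. This form is preserved by Boolean operations. It is also preserved by existential quantification, because $\alpha$ and $\beta$ share no variables.

For a sentence, each $\beta$ is a truth value. In the semialgebraic case it can be computed by Tarski's decision procedure. ∎

By (M3), fix a morphism $\theta:(G\cup\{\#\})^*\to M$ into a finite aperiodic monoid such that $\theta(W)$ determines whether $W\in L$.

### B. Selecting Codes

Define pseudometrics on pieces, starting with
$$d_0(u,v)=\max\big(\|u(0)-v(0)\|,\ \|u(|u|)-v(|v|)\|,\ |e^{-|u|}-e^{-|v|}|\big).$$
Let $d_{k+1}(u,v)$ be the maximum of $d_k(u,v)$ and the Hausdorff distance between the sets of cuts
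$$\{(u_1,u_2):u=u_1u_2\}\quad\text{and}\quad\{(v_1,v_2):v=v_1v_2\}.$$
Pairs are compared by the larger of their two $d_k$-distances.

The nonempty subsets of a totally bounded space are totally bounded in Hausdorff distance. So every $d_k$ is totally bounded, by induction. The metric completion $\Omega$ of the pieces under $\sum_k2^{-k}d_k$ is therefore compact. We say that a piece lies in a subset of $\Omega$ when its image does.

The initial value and the duration extend continuously to $\Omega$, the latter with values in $[0,\infty]$. So does the *oscillation*, that is, the diameter of the range, since it changes by at most $2d_1$.

We say that $\xi\in\Omega$ *splits as* $(\alpha_1,\dots,\alpha_r)$ if there are pieces $u_\nu=u^1_\nu\cdots u^r_\nu$ with $u_\nu\to\xi$ and $u^i_\nu\to\alpha_i$. Each $\alpha_i$ is then a *factor* of $\xi$.

If $d_{k+r}(u,v)<\varepsilon$, a factorization of $u$ into $r$ parts can be copied to $v$ with $d_k$-errors below $\varepsilon$. This gives the following property.

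**(S)** If $\xi$ splits as $(\alpha_1,\dots,\alpha_r)$, then *every* sequence of pieces converging to $\xi$ has factorizations converging to $(\alpha_1,\dots,\alpha_r)$.

By (S), a part of a splitting may be split further. By passing to subsequences, adjacent parts may be merged. Splitting is a closed relation, by a diagonal argument. Thus "is a factor of" is a closed preorder.

Let $(C_\tau)_{\tau\in M}$ be sets of pieces such that $uv\in C_{\sigma\tau}$ whenever $u\in C_\sigma$, $v\in C_\tau$ and $uv$ is defined. Call $\tau$ a *sure value* of $\xi$ if all pieces in some neighbourhood of $\xi$ belong to $C_\tau$. Equivalently, every sequence of pieces converging to $\xi$ is eventually in $C_\tau$. This is an open condition on $\xi$. By (S), a product of sure values of the parts of a splitting is a sure value of the whole.

**Lemma 4 (Selection).** Let the *size* $\ell$ be either duration or oscillation, and let $c>0$. If every $\xi$ with $c\le\ell(\xi)\le3c$ has a sure value, then so does every $\xi$ with $\ell(\xi)\ge c$.

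*Proof.* Both sizes are monotone under taking factors, subadditive, and continuous in the position of a cut. Also, a given piece has only boundedly many non-overlapping factors of size above a given positive number.

Call an element *bad* if it has size at least $c$ and no sure value. The bad elements form a compact set, and each has size greater than $3c$. Suppose that one exists. By compactness, every chain of bad elements in the factor preorder has a common bad factor. Zorn's lemma therefore gives a bad $\xi$ such that *every bad factor of $\xi$ has the same factors as $\xi$*.

Let $S$ be the set of sure values of factors of $\xi$ of positive size. It is nonempty, because $\xi$ has a factor of size $c$. Put
$$J=\{\sigma\in S:\ \sigma\in M\tau M\text{ for every }\tau\in S\}.$$
The elements of $J$ are $\mathcal J$-equivalent, and $S\cap MJM\subseteq J$.

*Step 1. Every bad factor $\zeta$ of $\xi$ splits as $(\alpha,\zeta')$, where $\zeta'$ is bad, $\ell(\alpha)\ge c$, and $\alpha$ has a sure value in $J$.*

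Fix $\tau\in S$, sure for a factor $\alpha_0$ of $\xi$ of positive size. Choose a closed ball $V$ around $\alpha_0$ on which $\tau$ is sure and the size is bounded away from $0$.

Split $\zeta$ as $(\beta_0,\zeta_0,\beta_1)$ with $\ell(\beta_0)=\ell(\beta_1)=c$. Then $\ell(\zeta_0)\ge c$. The outer parts have sure values, so $\zeta_0$ is bad. Hence $\alpha_0$ is a factor of $\zeta_0$.

Take factorizations $b_\nu z_\nu e_\nu$ converging to this splitting. For large $\nu$, the piece $z_\nu$ has a factor in $V$. Write $z_\nu=p_\nu a_\nu q_\nu$, where $a_\nu\in V$ and $p_\nu$ has no factor in $V$. Such a choice exists, because one can pass to an earlier non-overlapping occurrence only finitely often. Along a subsequence,
$$p_\nu\to p,\qquad b_\nu p_\nu\to\beta,\qquad a_\nu\to\alpha_1\in V,\qquad q_\nu e_\nu\to\zeta_1 .$$

By (S), $\alpha_0$ is not a factor of $p$. Since $p$ is a factor of $\xi$, it is not bad. If $\ell(p)\ge c$, then $p$ has a sure value, and so does $\beta$. Otherwise $c\le\ell(\beta)\le2c$, and again $\beta$ has a sure value.

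Now $\zeta$ splits as $(\beta,\alpha_1,\zeta_1)$, the first two parts have sure values, and $\ell(\zeta_1)\ge c$. So $\zeta_1$ is bad. We have removed a prefix with a sure value in $M\tau$ and left a bad remainder. Doing this successively for all $\tau\in S$, and merging the prefixes, proves Step 1. Its mirror image holds by the same argument.

*Step 2. Pieces near $\xi$ can be cut into parts with controlled values.*

A *label* is a pair $(V,\sigma)$, where $V$ is a closed ball on which $\sigma$ is sure and the size is at least $c/2$. A piece in $V$ *carries* this label, and then belongs to $C_\sigma$.

By Step 1 and its mirror image, $\xi$ splits as $(\alpha,\zeta,\omega)$, where $\zeta$ is bad and $\alpha,\omega$ have size at least $c$ and sure values $\kappa,\kappa'\in J$. Fix labels centred at $\alpha$ and $\omega$ with these values.

The factors of $\xi$ of size at least $c$ form a compact set. Each has an open neighbourhood $O$ and a label $(V,\sigma)$ of one of two kinds:

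- (a) $O\subseteq V$;
- (b) $\sigma\in J$, and every piece in $O$ has the form $u_1u_2$ with $u_1\in V$ and $\ell(u_2)\ge c$.

Factors with a sure value admit (a). Bad factors admit (b), by Step 1 and (S). Fix a finite subcover.

Let $u_\nu\to\xi$ be any sequence of pieces. By (S), write $u_\nu=a_\nu z_\nu o_\nu$, converging to $(\alpha,\zeta,\omega)$. For large $\nu$, every factor of $u_\nu$ of size at least $c$ lies in the cover. Otherwise a subsequence of exceptions would converge to an uncovered factor of $\xi$ of size at least $c$.

So we may cut prefixes from $z_\nu$ using (b) until (a) applies. This process ends, since each prefix has size at least $c/2$. We obtain
$$u_\nu=a_\nu\,y_1\cdots y_r\,y\,o_\nu ,$$
where $r\ge0$ depends on $\nu$. The parts carry labels from a fixed finite set. Their values are $\kappa,\sigma_1,\dots,\sigma_r,\tau,\kappa'$, with every $\sigma_i\in J$.

For large $\nu$, the product of the values of any two or three consecutive parts lies in $S$. Otherwise one offending tuple of labels would occur for infinitely many $\nu$. A limit of these occurrences would be a factor of $\xi$ of positive size that splits into elements of the corresponding closed balls. The offending product would be sure for it, and so would lie in $S$.

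*Step 3. The total value does not depend on the piece.*

Put $s_0=\kappa$, $s_i=\sigma_i$ for $1\le i\le r$, and $s_{r+1}=\tau\kappa'$. By Step 2, every $s_i$ and every $s_is_{i+1}$ lies in $S\cap MJM\subseteq J$.

By (M1), $s_is_{i+1}\,\mathcal R\,s_i$. Multiplying on the left gives $s_0\cdots s_{i+1}\,\mathcal R\,s_0\cdots s_i$. Hence $s=s_0\cdots s_{r+1}$ is $\mathcal R$-equivalent to $\kappa$. Symmetrically, $s\,\mathcal L\,s_{r+1}\,\mathcal L\,\kappa'$.

By (M2), $s$ is determined by $\kappa$ and $\kappa'$. So every sequence converging to $\xi$ is eventually in the same set $C_s$. Then $s$ is sure for $\xi$, a contradiction. ∎

**Proposition 2.** Every $\xi\in\Omega$ has a neighbourhood in which either every piece has a code in $L$, or every piece has a code outside $L$.

*Proof.* First let $C_\tau$ consist of the pieces that have a sketch $w$ with $\theta(w)=\tau$. If $\xi$ has oscillation at most $3\delta/8$, choose $v\in G$ within $\delta/4$ of its initial value. The single letter $v$ is a sketch of all pieces near $\xi$. By Lemma 4, for oscillation with $c=\delta/8$, every element of $\Omega$ has a sure value for sketches.

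Suppose that $|\xi|<\infty$. Split $\xi$ into parts of duration $g$, except for a last part of duration at most $g$. Let $\tau_1,\dots,\tau_N$ be sure sketch values of these parts. By (S), every piece near $\xi$ has a code of value $\tau_1\theta(\#)\cdots\tau_N\theta(\#)$. This proves the proposition for such $\xi$.

Now put $c=4g^2/\gamma$. If $c\le|\xi|<\infty$, split $\xi$ instead into $N=\lceil|\xi|/g\rceil$ parts of equal duration. This duration is within $g/N\le\gamma/4$ of $g$. So the pieces near $\xi$ have *full* codes of a common value.

Full codes can be concatenated. Apply Lemma 4 for duration, with $C_\tau$ the set of pieces that have a full code of value $\tau$. This covers the case $|\xi|=\infty$. ∎

### C. Separation by STL Margins

**Proposition 3.** If two sets $A,B$ of traces have disjoint closures in $\Omega$, then there are an STL formula $\psi$ and $\eta>0$ with $\mu_\psi\ge\eta$ on $A$ and $\mu_\psi\le-\eta$ on $B$.

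The proof compares two sequences of traces $(\pi_\nu)$ and $(\pi'_\nu)$ along a nonprincipal ultrafilter on the indices. In this appendix, limits are taken along the ultrafilter, and a statement *holds* if it holds for almost all $\nu$. The letter $\varepsilon$ denotes a positive rational.

A *point* of $(\pi_\nu)$ is a sequence $x=(x_\nu)$ of times in these traces. Points $x\le y$ determine a *segment* $X=[x,y]$, of *length* $|X|=\lim(y_\nu-x_\nu)\in[0,\infty]$. Formulae at points of a segment are always evaluated in the whole trace.

A *tube* is a list $D=(P_1,I_1)\cdots(P_r,I_r)$ of STL formulae and intervals as in Definition 2. The segment $[x,y]$ *follows* $D$ if there are points $x=t_0\le\dots\le t_r=y$ such that $t_i-t_{i-1}\in I_i$ and $P_i$ holds throughout $[t_{i-1},t_i]$. We call $[t_{i-1},t_i]$ the $i$-th *stage*. The tube $D^\varepsilon$ has the formulae $P_i^\varepsilon$, and its intervals are widened by $2\varepsilon$ at each end.

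For segments from opposite sequences, write $X\preceq X'$ if, whenever $X$ follows a tube $D$, the segment $X'$ follows $D^\varepsilon$ for every $\varepsilon$. We show that this relation is symmetric.

We often *pin* the length of a stage. This means labelling it with a very short rational interval around its length, or with $[b,\infty]$ for a very large $b$ if its length is infinite.

**Lemma 5.** Let $X\preceq X'$. Then $|X|=|X'|$. If $P$ holds at the left end, at the right end, somewhere, or everywhere in one of the two segments, then $P^\varepsilon$ holds in the same manner in the other.

*Proof.* Pin a single stage to compare lengths. From $X$ to $X'$, each of the four conditions is a tube with one stage $P$ and at most two stages $\mathsf{true}$. For the reverse direction, apply this to $\neg(P^\varepsilon)$, whose $\varepsilon$-relaxation is $\neg P$. ∎

**Lemma 6 (Copying cuts).** Let $[x,y]\preceq[x',y']$ and $x=z_0\le\dots\le z_k=y$, with $k\ge1$. There are points $x'=z'_0\le\dots\le z'_k=y'$ with $[z_i,z_j]\preceq[z'_i,z'_j]$ for all $i\le j$.

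*Proof.* By Lemma 5 it suffices to treat $i<j$. There are countably many requirements of the form "$[z'_i,z'_j]$ follows $D^\varepsilon$", where $[z_i,z_j]$ follows $D$.

Take finitely many of them. Merge their witnessing cuts and the points $z_i$ into one nondecreasing list, keeping repetitions, so that each stage becomes a nonempty run of cells. Label each cell with the conjunction of the formulae required on it, and pin its length.

The segment $[x,y]$ follows the resulting tube, so $[x',y']$ follows every positive relaxation of it. If the pinning is fine enough and the relaxation small enough, the corresponding cuts meet the chosen requirements.

Finally, enumerate all the requirements. In $\pi'_\nu$, choose cuts that meet the longest possible initial part of the first $\nu$ requirements. Each requirement then holds for almost all $\nu$. ∎

**Lemma 7 (Occurrences).** Let $X\preceq X'$. If a subsegment of $X'$ follows $E$, then for every $\varepsilon$ a subsegment of $X$ follows $E^\varepsilon$.

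*Proof.* Let $y,y'$ be the right ends of $X,X'$. We first prove the following.

$(*)$ If $[z,y]\preceq[z',y']$ and $F$ holds at $s'\in[z',y']$, then there are $s\in[z,y]$ and $s''\le s'$ such that $F^\varepsilon$ holds at $s$ and $[s,y]\preceq[s'',y']$.

If $F^\varepsilon$ holds at $z$, take $s=z$ and $s''=z'$. Otherwise, let $s$ be the infimum of the times in $[z,y]$ at which $F^{\varepsilon/2}$ holds, taken in each trace separately. Such times exist by Lemma 5. By Lemma 1(2), $F^\varepsilon$ holds at $s$, so $s>z$. By the same lemma, $\neg(F^{\varepsilon/4})$ holds throughout $[z,s]$. Copy the cut $s$ to $s''$ by Lemma 6. Then $F$ fails throughout $[z',s'']$, so $s''<s'$. This proves $(*)$.

Write $E=(P_1,I_1)\cdots(P_r,I_r)$ with $I_i=[a_i,b_i]$, and let $s'_0\le\dots\le s'_r$ witness its occurrence. Define
$$F_r=\mathsf{true},\qquad F_{i-1}=P_i\,\mathsf U_{I_i}\,F_i .$$
Then $F_i$ holds at $s'_i$.

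We construct $s_0\le\dots\le s_r$ in $X$ such that $F_i^\varepsilon$ holds at $s_i$ and $s_i-s_{i-1}\ge a_i-\varepsilon$. We also maintain $[s_i,y]\preceq[s''_i,y']$ for some $s''_i\le s'_i$. The point $s_0$ comes from $(*)$.

Suppose that $s_{i-1}$ is given. If $a_i>\varepsilon$, first remove an initial part of length $a_i-\varepsilon$ from $[s_{i-1},y]$, using Lemma 6. There is room, since $|[s_{i-1},y]|=|[s''_{i-1},y']|\ge a_i$. The copied cut lies before $s'_i$, because $s'_i-s''_{i-1}\ge a_i$. In either case, apply $(*)$ to the remaining segments, with $F_i$ and $s'_i$, to obtain $s_i$.

It remains to connect these points. Put $t_0=s_0$. Suppose that $t_{i-1}\le s_{i-1}$ and that $F^\varepsilon_{i-1}$ holds at $t_{i-1}$. Let $t$ witness this until formula, and put $t_i=\min(t,s_i)$. Then $F_i^\varepsilon$ holds at $t_i$, the formula $P_i^\varepsilon$ holds throughout $[t_{i-1},t_i]$, and
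$$a_i-2\varepsilon\le t_i-t_{i-1}\le b_i+2\varepsilon .$$
So $[t_0,t_r]\subseteq X$ follows $E^\varepsilon$. ∎

**Lemma 8 (Symmetry).** If $X\preceq X'$, then $X'\preceq X$.

*Proof.* Let $X=[x,y]$, and let $X'=[x',y']$ follow $D=(P_1,I_1)\cdots(P_r,I_r)$. We show that $X$ follows $D^\varepsilon$, by induction on $r$, for all pairs of segments and all $\varepsilon$ at once. The case $r=1$ is Lemma 5.

Let $r\ge2$. In the witness on $X'$, let $s'$ be the end of the first stage and $t'$ the start of the last. Let $E$ be the list of stages between them. For $r=2$, this list is empty and $s'=t'$.

Choose $H>0$ larger than all finite endpoints of $I_1$ and $I_r$. Cut $X$ at finitely many points $z_j$, so that each cell either has length at most $\varepsilon$ or lies at distance at least $H$ from both ends of $X$. Include the following two cuts when the relevant times exist:

- the infimum $q$ of the times in $X$ at which $P_1^{\varepsilon/2}$ fails;
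- the supremum of the times in $X$ at which $P_r^{\varepsilon/2}$ fails.

Copy all cuts to points $z'_j$ by Lemma 6.

*Case 1: some $z'_j$ lies in $[s',t']$.* This point divides the witness into two tubes with at most $r-1$ stages each. If it divides a middle stage, pin the lengths of the two halves. Apply the induction hypothesis to $[x,z_j]\preceq[x',z'_j]$ and to $[z_j,y]\preceq[z'_j,y']$. With fine enough pinning and a small enough relaxation, the two resulting witnesses join to show that $X$ follows $D^\varepsilon$.

*Case 2: $z'_{j-1}<s'\le t'<z'_j$ for some $j$.* By Lemma 7, some $[s,t]\subseteq[z_{j-1},z_j]$ follows $E^\varepsilon$. If $E$ is empty, take any $s=t$ in this cell. We check that $[x,s]$ follows $(P_1,I_1)^\varepsilon$. The check for $[t,y]$ is the mirror image.

If $q$ does not exist, then $P_1^\varepsilon$ holds throughout $X$. Otherwise $\neg(P_1^{\varepsilon/4})$ holds at $q$, by Lemma 1(2). So $P_1$ fails at the copy $q'$ of $q$. Hence $s'<q'$, which forces $z_j\le q$. Also $q>x$, since $P_1^{\varepsilon/4}$ holds at $x$ by Lemma 5. Thus $P_1^{\varepsilon/2}$ holds on $[x,q)$, and $P_1^\varepsilon$ holds on $[x,q]\supseteq[x,s]$.

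Both $|[x,s]|$ and $|[x',s']|$ lie between $|[x,z_{j-1}]|$ and $|[x,z_j]|$. So either they are finite and differ by at most $\varepsilon$, or both are at least $H$. In the latter case $I_1$ is unbounded above. In both cases $s-x$ lies in the widened interval. ∎

**Proof of Proposition 3.** Suppose first that $\lim\mu_\psi(\pi_\nu)=\lim\mu_\psi(\pi'_\nu)$ for every STL formula $\psi$. We claim that $\lim d_k(\pi_\nu,\pi'_\nu)=0$ for all $k$.

Let $X_0,X'_0$ be the segments formed by the whole domains. If $X_0$ follows $D=(P_1,I_1)\cdots(P_r,I_r)$, then almost all $\pi_\nu$ satisfy
$$P_1\,\mathsf U_{I_1}\Big(P_2\,\mathsf U_{I_2}\cdots\big(P_r\,\mathsf U_{I_r}\,(\Box P_r\wedge\Box_{[\varepsilon,\infty]}\mathsf{false})\big)\Big).$$
So almost all $\pi'_\nu$ satisfy its $\varepsilon$-relaxation. After the last witness, less than $3\varepsilon$ time remains, and $P_r^\varepsilon$ holds throughout that time. Extending the last stage shows that $X'_0$ follows $D^{3\varepsilon}$. Hence $X_0\preceq X'_0$.

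Next, whenever $X\preceq X'$, the $d_k$-distance between the pieces cut out by $X$ and $X'$ has limit $0$. For $k=0$ this is Lemma 5, applied to thresholds. Suppose that it holds for $k$ but fails for $k+1$. Then, for some $\varepsilon$ and almost all $\nu$, one fixed side has a cut with no answer within $d_k$-distance $\varepsilon$. These cuts form a point. Lemmas 6 and 8 copy it to the other side, which contradicts the induction hypothesis. This proves the claim.

Now map each trace to the vector of all its margins, in the compact metrizable space $[-\infty,\infty]^{\mathrm{STL}}$. Let $\bar A,\bar B$ be the closures of the images of $A,B$. By the claim, a common point of $\bar A$ and $\bar B$ would put $A$ and $B$ at distance $0$ in $\Omega$. So $\bar A$ and $\bar B$ are disjoint.

For $a\in\bar A$ and $b\in\bar B$, some formula has different margins at $a$ and $b$. After negating it if necessary and relaxing it by a rational amount, its margin is positive at $a$ and negative at $b$. By compactness, a finite conjunction of such formulae is positive at $a$ and negative on all of $\bar B$. A finite disjunction of these conjunctions is positive on $\bar A$ and negative on $\bar B$. Compactness bounds its margin away from $0$ on both sets. ∎

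### D. Proofs of the Main Results

**Proof of Theorem 1.** We may decrease $\delta$ to a rational. Let $A$ be the set of traces with no code outside $L$, and let $B$ be the set of traces with no code in $L$. By Proposition 2, their closures in $\Omega$ are disjoint.

Proposition 3 gives $\psi$ and a rational $\eta>0$ with $\mu_\psi\ge3\eta$ on $A$ and $\mu_\psi\le-3\eta$ on $B$. The formula $\psi^q$ is non-punctual for all but finitely many $q$. Replace $\psi$ by such a formula, with $q\in(0,\eta)$ rational.

If $\pi\models\psi^\eta$, then $\mu_\psi(\pi)\ge-\eta$, so $\pi\notin B$. Thus $\pi$ has a code in $L$. By Lemma 2, a realization of this code is within $\delta$ of $\pi$, and this realization satisfies $\varphi$. Symmetrically, every trace satisfying $(\neg\psi)^\eta$ has a code outside $L$, which gives part 2.

*Computability.* By Proposition 1, $L$ is an effectively given regular language. Enumerate the pairs $(\psi,\eta)$ with $\psi$ non-punctual and $\eta>0$ rational. We describe a decidable test for part 1. The test for part 2 is the same, with $\neg\psi$ and the complement of $L$.

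Apply Appendix A to the sentence $\psi^\eta$, with tolerance $\delta'=\min(\delta,\eta/3,\gamma)$. This gives a spacing $g'\le\gamma/2$, a regular language $L'$, and standard realizations $\pi_{W'}$.

Define a *digital code* like a code for $\varphi$, with two changes. The duration of a cell $[s,t]$ is measured as $g'(\lfloor t/g'\rfloor-\lfloor s/g'\rfloor)$, and the tolerance $\gamma/2$ is replaced by $\gamma$. Every code is a digital code. Moreover, a trace with a digital code $W$ is within $\delta$ of a realization of $W$. To see this, round the markers down to multiples of $g'$ in the proof of Lemma 2. The time error is at most $g+\gamma+g'\le\delta$.

The test asks whether $\pi_{W'}$ has a digital code in $L$ for every $W'\in L'$. The words $W'$ for which such a code exists form an effectively regular language. Indeed, an automaton can read $W'$, follow the polygon, guess a code and evaluate $\theta$ on it. It measures cells by counting the symbols $\#$ of $W'$, up to a fixed bound. Its position on an edge needs only finite memory, since the $\delta$-boxes around $G$ divide each of the finitely many possible edges into finitely many computable parts. So the test is an inclusion of regular languages.

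The pair constructed above passes both tests, so the search terminates. Conversely, suppose that $(\psi,\eta)$ passes and that $\pi\models\psi^{\eta/2}$. Cut $\pi$ at the multiples of $g'$ to obtain a code $W'$ for the primed parameters. By Lemma 2, $\pi_{W'}$ is within $\delta'$ of $\pi$. By Lemma 1 it satisfies $\psi^\eta$, so $W'\in L'$. The test then puts $\pi$ within $2\delta$ of a polygonal model of $\varphi$. The same reasoning applies to $\neg\psi$.

Thus $(\psi,\eta/2)$ is correct for tolerance $2\delta$. Running the procedure with $\delta/2$ completes the proof. ∎

**Proof of Corollary 1.** Given (1), decrease $\eta$ to a rational and let $C$ be defined by $\chi^{\eta/2}$. Lemma 1 gives (2) with $\delta=\eta/3$.

Given (2), apply Theorem 1 to a sentence defining $C$, and put $\chi=\psi^{-\eta}$. By part 2 of the theorem, no trace in $A$ satisfies $(\neg\psi)^\eta=\neg\chi$. By part 1, every model of $\chi^{2\eta}=\psi^\eta$ lies in $N_\delta(C)\subseteq B$. ∎

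**Proof of Theorem 2.** By Lemma 1, $\mu_\psi(\pi')\ge\mu_\psi(\pi)-d_S(\pi,\pi')$. Since $[-\infty,\infty]^k$ is compact, each function $F_0=f(\mu_{\psi_1},\dots,\mu_{\psi_k})$ is uniformly continuous. So is any uniform limit $F$ of such functions.

Given $a<b$, choose $F_0$ within $(b-a)/4$ of $F$. The truth values of finitely many rational relaxations of the $\psi_i$ locate the margins as finely as we wish in $[-\infty,\infty]$. So they determine $F_0$ with an error below $(b-a)/2$. A Boolean combination of these formulae therefore separates $\{F\ge b\}$ from $\{F\le a\}$.

Conversely, assume (1) and (2), and scale $F$ into $[0,1]$. Fix $N$, and choose $\delta$ so that $F$ changes by at most $1/(3N)$ over distance $\delta$. For $0\le j<N$, choose a sentence $\varphi_j$ that is true where $F\ge(j+\frac23)/N$ and false where $F\le(j+\frac13)/N$. It is satisfied $\delta$-robustly where $F\ge(j+1)/N$, and violated $\delta$-robustly where $F\le j/N$.

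Let $\psi_j$ and $\eta_j$ be given by Theorem 1. Then
$$\frac1N\sum_{j<N}\max\big(0,\ \min(1,\ \mu_{\psi_j}/\eta_j)\big)$$
is within $1/N$ of $F$ on every trace. ∎

**Example 3 details.** Take $n=1$. Let $\varphi$ be the FO sentence that says the following.

- The trace starts and ends at $0$, and is not identically $0$.
- On each component of $\{t:\pi(t)>0\}$, it is first nondecreasing and then nonincreasing, with a peak of at least $0.9$.
- The peaks alternate between being equal to $1$ and being below $1$. The first and last peaks equal $1$.

Every model of $\varphi$ has an odd number of upcrossings of $[0.3,0.6]$.

Suppose that $\varphi$ implies $\chi$, and decrease $\eta$ to a rational. Apply Appendix A to $\chi^\eta$, with $0,1\in G$. Let $z_N$ be a realization of $(01)^N0\#$. For odd $N$, the trace $z_N$ is a uniform limit of models of $\varphi$, so it satisfies $\chi^\eta$ by Lemma 1. By Proposition 1 and aperiodicity, $z_N$ then satisfies $\chi^\eta$ for all large even $N$ too.

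Every trace within $0.1$ of $z_N$ has exactly $N$ upcrossings of $[0.3,0.6]$. For even $N$, no such trace satisfies $\varphi$. ∎
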